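# On the best linear rate of diagonally scaled residual methods for monotone systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations for monotone Lipschitz systems in which the search direction is the current residual scaled by a positive definite diagonal matrix. For every $\theta\in(0,1]$ we construct such an iteration whose diagonal entries agree within a factor $1+\theta$. It uses one function value and $O(n)$ operations per step, and the only problem constant it needs is the Lipschitz constant $M$. Its residuals tend to zero whenever a solution exists. Under a global error bound with constant $m$, it reduces the error by a factor $\varepsilon\le \min\{m/M,1/2\}$ in $O(\theta^{-2}(M/m)\ln(1/\varepsilon))$ steps. For fixed $\theta$, this is the best order possible, uniformly in the dimension, for deterministic methods of any form. We also prove lower bounds for every choice of diagonal matrices and step lengths, using large linear systems with at most two variables per equation. For strongly monotone systems with condition number $\kappa\ge256$ and for $\varepsilon\le1/\kappa$, the best worst-case number of steps over all dimensions is $\Theta(\min\{\kappa^2,\kappa/\theta\}\ln(1/\varepsilon))$.

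**Keywords:** Monotone equations, separable systems, derivative-free methods, diagonal scaling, linear convergence, lower bounds

**Mathematics Subject Classification:** 65H10, 65K05, 47H05, 90C60

## 1. Introduction

We are concerned with the system of nonlinear equations
$$g(x)=0,\qquad g:\mathbb R^n\to\mathbb R^n, \tag{1}$$
and with *diagonal iterations* for its solution,
$$x_{k+1}=x_k-\alpha_kD_k^{-1}g(x_k),\qquad D_k=\operatorname{diag}(d_k^1,\dots,d_k^n),\quad d_k^i>0,\quad \alpha_k\in\mathbb R. \tag{2}$$
We say that (2) has *spread at most* $\theta$ if $\max_i d_k^i\le(1+\theta)\min_i d_k^i$ for every $k$.

The spectral residual method of La Cruz, Martínez and Raydan [9] has spread zero. Diagonal matrices built from componentwise secant quotients were used for minimization in [6]; see [20] for a recent analysis. Mohammad, Awwal, Abubakar and Ben Musa [12] used them in the algorithm `dfnwt` for separable systems, in which each equation involves only a few variables. Their safeguards $\underline d\le d_k^i\le\overline d$ limit the spread to $\overline d/\underline d-1$. They obtain R-linear convergence on the assumption that $D_k$ approximates the Jacobian along every search direction. They attribute the good performance of `dfnwt` to the use of a diagonal matrix in place of a scalar, and they ask for better approximations. This raises the question of how much any choice of $D_k$ can gain, and how the gain depends on the safeguards.

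For monotone systems there are precise benchmarks. Let $M$ be the Lipschitz constant, $\mu\ge0$ the modulus of monotonicity, and $m\ge\mu$ the constant of a global error bound (see Assumptions 1 and 2). Put $\kappa=M/\mu$ and $\chi=M/m$. We omit the factor $\ln(1/\varepsilon)$ from the following iteration counts.

A fixed scalar step needs order $\kappa^2$ iterations and may diverge when $\mu=0$. The extrapolation methods of Korpelevich [8] and Popov [14] need order $\kappa$, which no deterministic method improves in high dimension [19]. Under the error bound alone, the extragradient method needs order $\chi^2$ [16]. The optimal order $\chi$ is reached by momentum for bilinear games [1], and in general by restarting an anchored method [17]; see also [4]. None of these faster methods has the form (2).

Within the form (2), improvements are known for saddle point problems, where the two blocks of variables are given. Alternating gradient descent–ascent needs $O(\kappa)$ iterations locally [18] and $O(\kappa^{3/2})$ globally [10]. Shugart and Altschuler [15] make gradient descent–ascent converge with block step sizes of both signs, and show that negative steps are necessary for schedules fixed in advance. We know of no earlier iteration (2) with positive step lengths that converges on all solvable monotone Lipschitz systems. Nor do we know of one that improves on $\kappa^2$, uniformly in $n$, on all strongly monotone ones.

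In this paper, we construct for each $\theta\in(0,1]$ an iteration of spread at most $\theta$, with a constant positive step length, such that
$$\|g(x_k)\|\le2\exp\Big(-c\,\frac{\theta\mu+\theta^2m}{M}\,k\Big)\|g(x_0)\|. \tag{3}$$
The algorithm knows neither $\mu$ nor $m$. Monotonicity takes the place of the assumption on $D_k$ in [12], and the error bound is implied by the two-sided Lipschitz inequality used there.

We then bound the speed of all iterations (2), even those whose $D_k$ and $\alpha_k$ are chosen with full knowledge of $g$. For $\chi\ge256$ and $\varepsilon\le1/\chi$, the best worst-case iteration count at spread $\theta\in[0,1]$ is
$$\frac{\ln(1/\varepsilon)}{R},\qquad R=\Big(\theta+\frac\mu M\Big)\frac{\mu+\theta m}{M}, \tag{4}$$
up to a factor $O(\ln\chi)$. This factor is bounded when $m=\mu$, when $\theta$ is bounded away from zero, and when $\theta\le1/\ln\chi$.

Section 2 presents the algorithm, and Section 3 proves its global and R-linear convergence. Section 4 contains the lower bounds, and Section 5 concludes. Throughout, a superscript $i$ denotes a component, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants. We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$.

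## 2. Preliminaries and Algorithm

We start from Popov's method [14], which can be written as
$$x_{k+1}=x_k-h(g_k+y_{k-1}).$$
It fails to have the form (2) because $y_{k-1}^i$ may be much larger than $g_k^i$. We shall instead add to $g_k$ two corrections, each of which is small relative to $g_k$ in every component. Fix $\theta\in(0,1]$ and put
$$\beta=\theta/50,\qquad \rho=10^{-4}\beta,\qquad h=\rho/M. \tag{5}$$

The first correction imitates Popov's term. It uses a running average $u_k$ of the residuals, defined by $u_0=g_0$ and
$$e_k=u_k-g_k,\qquad b_k^i=\max\{\min\{e_k^i,|g_k^i|\},-|g_k^i|\},\qquad u_{k+1}=u_k-\beta b_k-\rho e_k. \tag{6}$$
The correction is $-\beta b_k$. What the clipping removes is remembered in $u_k$, as in error feedback [7], and is slowly forgotten through the term $\rho e_k$. Forcing an update to agree in sign with the current gradient is also the idea of the cautious optimizers of [11].

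The second correction is responsible for the order $\chi$ in place of $\chi^2$. Let $a_0=g_0$ and
$$a_{k+1}^i=\text{the point nearest to }a_k^i\text{ in the interval with end points }\tfrac12g_{k+1}^i\text{ and }\tfrac32g_{k+1}^i. \tag{7}$$
Put $f_k=g_k-a_k$. The correction is $\beta f_k$. It lengthens the step of a component whose residual has been growing, and shortens the step of one whose residual has been shrinking. Recursion (7) is a play operator from the theory of hysteresis [2], with a threshold proportional to its input. The use of a nonlinear element to reduce the phase lag of an integrator goes back to Clegg [3].

The scaled residual is
$$p_k=g_k+\beta f_k-\beta b_k. \tag{8}$$

**Algorithm 1: Diagonal iteration for monotone equations**

**Input:** $x_0\in\mathbb R^n$, $\theta\in(0,1]$ and $M>0$. Define $\beta,\rho,h$ by (5) and set $k:=0$.

**Step 1:** Evaluate $g_k$. If $g_k=0$, stop.

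**Step 2:** If $k=0$, set $a_0=u_0=g_0$. Otherwise obtain $a_k$ from $a_{k-1}$ by (7).

**Step 3:** Compute $b_k$ and $p_k$ by (6) and (8), and set
$$d_k^i=\begin{cases}g_k^i/p_k^i,&g_k^i\ne0,\\ 1,&g_k^i=0.\end{cases}$$

**Step 4:** Set $x_{k+1}=x_k-hD_k^{-1}g_k$ and compute $u_{k+1}$ by (6). Increase $k$ by one and return to Step 1.

**Remark 2.1** Since $|f_k^i|\le\frac12|g_k^i|$ and $|b_k^i|\le|g_k^i|$, we have
$$|p_k^i-g_k^i|\le0.03\,\theta\,|g_k^i|. \tag{9}$$
Hence $D_k$ is well defined and positive definite, $D_k^{-1}g_k=p_k$, and the spread is at most $\theta$. An iteration costs one evaluation of $g$ and $O(n)$ operations.

**Remark 2.2** A convergent diagonal iteration cannot always decrease the residual. Take $g(x)=(-x^2,x^1)$ and a point at which exactly one component of $g$ vanishes. Every nonzero step (2) from this point increases $\|g\|$. In particular, no diagonal matrix satisfies Assumption 2 of [12] there. Our analysis therefore uses a modified residual norm.

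## 3. Convergence Results

In this section we establish the global convergence of Algorithm 1 and the estimate (3). We ignore the stopping test, since $x_k$ remains constant once $g_k=0$.

**Assumption 1** The solution set $S$ of (1) is nonempty, and there are constants $M>0$ and $\mu\in[0,M]$ such that, for all $x,x'\in\mathbb R^n$,
$$\langle g(x)-g(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|g(x)-g(x')\|\le M\|x-x'\|.$$

**Assumption 2** There is $m>0$, with $\mu\le m\le M$, such that $\|g(x)\|\ge m\operatorname{dist}(x,S)$ for all $x\in\mathbb R^n$.

If $\mu>0$, Assumption 1 implies Assumption 2 with $m=\mu$. The first two lemmas use neither assumption.

**Lemma 3.1** *Let $F_k=\langle f_{k+1},a_{k+1}-a_k\rangle$. Then $F_k\ge0$, and*

(a) $\|f_{k+1}-f_k\|\le\frac52\|y_k\|$;

(b) $\langle y_k,f_{k+1}\rangle\ge\frac12\|f_{k+1}\|^2-\frac12\|f_k\|^2+F_k$;

(c) $\|a_l-a_j\|^2\le\sum_{k=j}^{l-1}\big(12F_k+\frac92\|y_k\|^2\big)$ *for $l\ge j$.*

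**Proof** Write $\Delta^i=a_{k+1}^i-a_k^i$. If $\Delta^i>0$, then $a_{k+1}^i$ is the left end point of the interval in (7), so $f_{k+1}^i=\frac12|g_{k+1}^i|$. The case $\Delta^i<0$ is symmetric. Thus
$$f_{k+1}^i\Delta^i=\tfrac12|g_{k+1}^i|\,|\Delta^i|\ge0. \tag{10}$$

(a) We have $a_k^i=tg_k^i$ for some $t\in[\frac12,\frac32]$, and $tg_{k+1}^i$ lies in the interval in (7). Hence $|\Delta^i|\le\frac32|y_k^i|$. Now use $f_{k+1}-f_k=y_k-\Delta$.

(b) This follows from $\langle y_k,f_{k+1}\rangle=\langle f_{k+1}-f_k,f_{k+1}\rangle+F_k$.

(c) Let $\psi(t)=t|t|$. Considering equal and opposite signs separately, we find
$$\tfrac12(t-t')^2\le|\psi(t)-\psi(t')|\le(|t|+|t'|)\,|t-t'|.$$
The second inequality and (10) give
$$|\psi(a_{k+1}^i)-\psi(a_k^i)|\le2|a_{k+1}^i||\Delta^i|+|\Delta^i|^2\le6f_{k+1}^i\Delta^i+\tfrac94|y_k^i|^2.$$
Sum over $k$, apply the first inequality to $a_l^i$ and $a_j^i$, and sum over $i$. ∎

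The next lemma controls $e_k$. It is essential that the coefficient of $\|y_k\|^2$ has order $1/\beta$ rather than $1/\rho$.

**Lemma 3.2** *Let $V(u,t)=\min\{(u-t)^2,\ \frac12u^2+2t^2\}$ and $V_k=\sum_iV(u_k^i,g_k^i)$. Then*
$$\tfrac25\|e_k\|^2\le V_k\le\|e_k\|^2,\qquad \|e_{k+1}\|\le\|e_k\|+\|y_k\|, \tag{11}$$
$$V_{k+1}\le V_k-\frac\rho5\|e_k\|^2+\frac{21}\beta\|y_k\|^2. \tag{12}$$

**Proof** Fix $i$ and write $u,t,e,y$ for $u_k^i,g_k^i,e_k^i,y_k^i$. A superscript $+$ denotes the next iterate. By (6),
$$u^+=u-\tau e,\qquad e^+=(1-\tau)e-y,\qquad \tau=\rho+\beta\min\{1,|t|/|e|\}\in(0,\tfrac1{10}],$$
where the minimum is read as $1$ if $e=0$. This and the inequality $(u-t)^2\le\frac52(\frac12u^2+2t^2)$ give (11).

Suppose first that $e^2<\frac12u^2+2t^2$. Then $|u|<5|t|$, since otherwise $e^2\ge0.64u^2\ge\frac12u^2+2t^2$. Hence $|e|<6|t|$ and $\tau\ge\rho+\beta/6$. By convexity of the square,
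$$V(u^+,t^+)\le(e^+)^2\le(1-\tau)e^2+\frac{y^2}\tau\le V(u,t)-\rho e^2+\frac6\beta y^2.$$

Suppose next that $\frac12u^2+2t^2\le e^2$. Then $|t|\le|e|$, so $\tau e^2\ge\rho e^2+\beta t^2$. Substituting $t=u-e$ in the hypothesis gives $4ue\ge e^2+\frac52u^2\ge e^2$. Therefore
$$\begin{aligned}
V(u^+,t^+)&\le\tfrac12(u-\tau e)^2+2(t+y)^2\\
&\le V(u,t)-\big(\tfrac14-\tfrac\tau2\big)\tau e^2+4ty+2y^2\\
&\le V(u,t)-\tfrac\rho5e^2-\tfrac\beta5t^2+4ty+2y^2\\
&\le V(u,t)-\tfrac\rho5e^2+\big(\tfrac{20}\beta+2\big)y^2.
\end{aligned}$$
Summing over $i$ proves (12). ∎

As in the analysis of Popov's method in [5], we apply monotonicity at auxiliary points where $g$ is never evaluated. Define
$$z_k=x_k+he_k,\qquad \delta_k=g(z_k)-g_k,\qquad w_k=g_k+\beta f_k,\qquad v_k=w_k+y_k+\rho e_k,$$
$$E_k=\tfrac12\|g_k\|^2+\tfrac\beta2\|f_k\|^2+\langle\delta_k,w_k\rangle+50\rho V_k.$$

**Lemma 3.3** *Under Assumption 1, $E_0=\frac12\|g_0\|^2$ and, for all $k\ge0$,*
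$$\tfrac14\|g_k\|^2\le E_k\le\|g_k\|^2+51\rho\|e_k\|^2, \tag{13}$$
$$E_k-E_{k+1}\ge\tfrac18\|y_k\|^2+2\rho^2\|e_k\|^2+\beta F_k+\mu h\|v_k\|^2. \tag{14}$$

**Proof** The value of $E_0$ follows from $f_0=e_0=\delta_0=0$. Put $Y=\|y_k\|$ and $Z=\rho\|e_k\|$. Since $Mh=\rho$, the Lipschitz condition and (11) give
$$\|\delta_k\|\le Z,\qquad \|\delta_{k+1}\|\le Z+\rho Y.$$
Also $\|f_k\|\le\frac12\|g_k\|$, so $\|w_k-g_k\|\le0.01\|g_k\|$. Thus
$$|\langle\delta_k,w_k\rangle|\le1.01Z\|g_k\|\le\tfrac14\|g_k\|^2+1.03Z^2\le\tfrac14\|g_k\|^2+\rho\|e_k\|^2.$$
Together with (11), this proves (13).

By (6) and (8),
$$x_{k+1}-x_k=-h(w_k-\beta b_k),\qquad e_{k+1}-e_k=-\beta b_k-\rho e_k-y_k.$$
The clipped term cancels, and $z_{k+1}-z_k=-hv_k$. Monotonicity at $z_k$ and $z_{k+1}$ yields
$$\begin{aligned}
-\mu h\|v_k\|^2&\ge\langle y_k+\delta_{k+1}-\delta_k,v_k\rangle\\
&=\langle y_k,w_{k+1}\rangle+\langle\delta_{k+1},w_{k+1}\rangle-\langle\delta_k,w_k\rangle+Q,
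\end{aligned} \tag{15}$$
where
$$Q=\langle y_k+\delta_{k+1},v_k-w_{k+1}\rangle-\langle\delta_k,v_k-w_k\rangle.$$

We have $\|v_k-w_k\|\le Y+Z$. Since $v_k-w_{k+1}=\beta(f_k-f_{k+1})+\rho e_k$, Lemma 3.1(a) gives $\|v_k-w_{k+1}\|\le Y/20+Z$. Hence
$$\begin{aligned}
|Q|&\le(1.01Y+Z)(Y/20+Z)+Z(Y+Z)\\
&=0.0505Y^2+2.06YZ+2Z^2\le\tfrac14Y^2+8Z^2.
\end{aligned}$$
By Lemma 3.1(b),
$$\langle y_k,w_{k+1}\rangle\ge\tfrac12\big(\|g_{k+1}\|^2-\|g_k\|^2\big)+\tfrac12Y^2+\tfrac\beta2\big(\|f_{k+1}\|^2-\|f_k\|^2\big)+\beta F_k.$$
Finally, (12) and (5) give $50\rho(V_{k+1}-V_k)\le-10Z^2+0.105Y^2$. Combining these estimates with (15), we obtain
$$E_{k+1}-E_k\le-\big(\tfrac12-\tfrac14-0.105\big)Y^2-2Z^2-\beta F_k-\mu h\|v_k\|^2,$$
which implies (14). ∎

In particular, $\{E_k\}$ is nonnegative and nonincreasing. Lemma 3.1(c) and (14) give
$$\|a_l-a_j\|^2\le\frac{12}\beta(E_j-E_l)\qquad\text{for all }l\ge j. \tag{16}$$
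This bound does not depend on $l-j$, so a change in $a_k$ costs energy however slowly it takes place. We now show that such a change must occur.

**Lemma 3.4** *Suppose Assumption 1 holds. If $j\ge0$ and $N\ge1$ are integers with $Nh\|g_j\|\ge15\operatorname{dist}(x_j,S)$, then*
$$\|g_j\|^2\le\frac{4800}\beta(E_j-E_{j+N}). \tag{17}$$

**Proof** We may assume $g_j\ne0$. Put $l=j+N$. If $\|a_k-a_j\|\ge\|a_j\|/10$ for some $k\in[j,l]$, then (17) follows from (16) and $\|g_j\|\le2\|a_j\|$. Suppose that there is no such $k$.

By (7) and (9), $g_l^ip_k^i=\lambda_i\,a_l^ia_k^i$ with $\lambda_i\in[0.43,4.12]$. Using $4tt'=(t+t')^2-(t-t')^2$, we find, for $j\le k\le l$,
$$\langle g_l,p_k\rangle\ge\frac{0.43\|a_l+a_k\|^2-4.12\|a_l-a_k\|^2}4\ge\frac{0.43\cdot1.8^2-4.12\cdot0.2^2}4\|a_j\|^2\ge0.3\|a_j\|^2.$$
Let $x^*\in S$ be nearest to $x_j$. Since $\langle g_l,x_l-x^*\rangle\ge0$ and $\|g_l\|\le2\|a_l\|\le2.2\|a_j\|$,
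$$0.3Nh\|a_j\|^2\le\langle g_l,x_j-x_l\rangle\le\langle g_l,x_j-x^*\rangle\le2.2\|a_j\|\operatorname{dist}(x_j,S).$$
Thus $Nh\|g_j\|\le2Nh\|a_j\|<15\operatorname{dist}(x_j,S)$, a contradiction. ∎

**Theorem 3.5** *Under Assumption 1, the iterates of Algorithm 1 satisfy $\|g_k\|\le\sqrt2\,\|g_0\|$ for all $k$, and $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof** The first claim follows from $\|g_k\|^2\le4E_k\le4E_0$. Let $E_\infty=\lim E_k$. If $g_j\ne0$, Lemma 3.4 applies for all large $N$. Hence $\|g_j\|^2\le(4800/\beta)(E_j-E_\infty)$ for every $j$, and the right side tends to zero. ∎

We turn to the rate of convergence.

**Theorem 3.6** *There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy (3) for all $k\ge0$. Consequently,*
$$\operatorname{dist}(x_k,S)\le2\chi\exp\Big(-c\,\frac{\theta\mu+\theta^2m}M\,k\Big)\operatorname{dist}(x_0,S), \tag{18}$$
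*and $\{x_k\}$ converges R-linearly to a solution.*

**Proof** We first use $\mu$. From $0.99\|g_k\|\le\|w_k\|\le\|v_k\|+\|y_k\|+\rho\|e_k\|$ we get
$$\|g_k\|^2\le4\big(\|v_k\|^2+\|y_k\|^2+\rho^2\|e_k\|^2\big).$$
Since $\mu h\le\rho\le\frac18$, inequalities (14) and (13) give
$$E_k-E_{k+1}\ge\mu h\big(\tfrac14\|g_k\|^2+\rho\|e_k\|^2\big)\ge\frac{\mu h}{51}E_k.$$
Therefore
$$\|g_k\|^2\le2\exp(-\mu hk/51)\|g_0\|^2. \tag{19}$$

We next use $m$. By Assumption 2, Lemma 3.4 applies to every $j$ with $N=\lceil15/(hm)\rceil\le16/(hm)$. Summing (17) and (14) over the indices from $k$ on gives
$$\sum_{j\ge k}\|g_j\|^2\le\frac{4800N}\beta E_k,\qquad \sum_{j\ge k}\rho\|e_j\|^2\le\frac{E_k}{2\rho}.$$
By (13) and $\rho\ge hm$,
$$\sum_{j\ge k}E_j\le\Lambda E_k,\qquad \Lambda=\frac{8\cdot10^4}{\beta hm}.$$
Let $K=\lfloor2\Lambda\rfloor$. As $\{E_j\}$ is nonincreasing, $(K+1)E_{k+K}\le\Lambda E_k$, so $E_{k+K}\le E_k/2$. Hence
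$$\|g_k\|^2\le4\cdot2^{-k/(2\Lambda)}\|g_0\|^2. \tag{20}$$

By (5), $\mu h=2\cdot10^{-6}\,\theta\mu/M$ and $\beta hm=4\cdot10^{-8}\,\theta^2m/M$. The geometric mean of (19) and (20) therefore gives (3). Inequality (18) follows from Assumption 2 and $\|g_0\|\le M\operatorname{dist}(x_0,S)$. Finally, $\|x_{k+1}-x_k\|\le1.03h\|g_k\|$ is bounded by a decreasing geometric sequence. So $\{x_k\}$ converges R-linearly, and its limit solves (1). ∎

## 4. Lower Bounds on Separable Test Problems

In this section we show how little Theorem 3.6 can be improved within the class (2). We use two linear problems, both started at the origin and normalized so that $M=1$.

**Problem 1: Damped rotation.** For $m\le r\le1$ and $\xi\in\mathbb R^2$, let
$$g(\xi)=J_r(\xi-\xi^*),\qquad J_r=\begin{pmatrix}\mu&-\sqrt{r^2-\mu^2}\\ \sqrt{r^2-\mu^2}&\mu\end{pmatrix},\qquad \xi^*=(1,0)^T.$$
For every $\eta$, we have $\langle\eta,J_r\eta\rangle=\mu\|\eta\|^2$ and $\|J_r\eta\|=r\|\eta\|$.

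**Problem 2: Bidiagonal chain.** Let $q=(1-m)/(1+m)$, and let $U$ be the matrix of order $2\ell$ with ones on the subdiagonal and zeros elsewhere. Put
$$g(\xi)=\frac{1+m}2(I-qU)(\xi-\xi^*),$$
where $\xi^*$ is the unit vector in the direction $(1,q,\dots,q^{2\ell-1})^T$. This map is $m$-strongly monotone and $1$-Lipschitz, and only the first component of $g(0)$ is nonzero.

Chains of this kind are classical in lower bounds [13], and part (a) of Theorem 4.2 is the usual support argument. For parts (b) and (c) we add rotations, which restrict the step lengths that a successful iteration can use.

**Lemma 4.1** *Apply (2) to Problem 1, with all diagonal entries of $D_k^{-1}$ in $[1,1+\theta]$. Suppose $\gamma=\theta+\mu/r\le\frac12$, and put $t_k=|\alpha_k|r$. Then*
$$\ln\|\xi_T-\xi^*\|^2\ge\sum_{k<T}\ln(1+t_k^2)-4\gamma\sum_{k<T}\frac{t_k}{1+t_k^2}.$$

**Proof** Let $\eta=\xi_k-\xi^*$. Then $|\langle\eta,D_k^{-1}J_r\eta\rangle|\le\gamma r\|\eta\|^2$ and $\|D_k^{-1}J_r\eta\|\ge r\|\eta\|$. Hence
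$$\|\xi_{k+1}-\xi^*\|^2\ge(1-2\gamma t_k+t_k^2)\|\eta\|^2=(1+t_k^2)\Big(1-\frac{2\gamma t_k}{1+t_k^2}\Big)\|\eta\|^2.$$
Now use $\ln(1-s)\ge-2s$ for $0\le s\le\frac12$. ∎

**Theorem 4.2** *Let $0\le\mu\le m$, $m>0$, $\chi=M/m\ge256$ and $0<\varepsilon\le1/\chi$, and put $L=\ln(1/\varepsilon)$. There is a linear system of dimension $O(\chi L)$, with at most two variables per equation and a unique solution $x^*$, that satisfies Assumptions 1 and 2 and has the following property. If an iteration (2) with $x_0=0$ reaches $\|x_T-x^*\|\le\varepsilon\|x^*\|$, then*

(a) $T\ge\chi L/5$.

*If moreover its spread is at most $\theta\in[0,\frac14]$, then, with $R$ as in (4),*

(b) $(\theta+\mu/M)\,T\ge\chi L/560$,

(c) $R\,T\ge\chi^{-6\theta}L/240$.

**Proof** By scaling $g$ we may take $M=1$. Let $r_j=2^{-j}$, and choose $\nu$ with $4m\le r_\nu<8m$. The system is the direct sum of Problem 1 for $r=r_0,\dots,r_\nu$ and Problem 2 with $\ell=\lfloor\chi L/5\rfloor$. It satisfies both assumptions.

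There are $\nu+2\le\log_2\chi\le\sqrt\chi$ blocks, each with initial error $1$. At step $T$, the error of each block is therefore at most
$$\varepsilon\chi^{1/4}\le\varepsilon^{3/4}\le\tfrac14\varepsilon^{1/2}. \tag{21}$$

(a) Let $\xi_k$ denote the part of $x_k$ belonging to Problem 2. Since $\ln(1/q)\le\frac52m$, we have $q^\ell\ge\varepsilon^{1/2}$. The last $\ell$ components of $\xi^*$ have norm $q^\ell/\sqrt{1+q^{2\ell}}\ge q^\ell/\sqrt2$. By (21),
$$\Big(\sum_{i>\ell}|\xi_T^i|^2\Big)^{1/2}\ge\tfrac14q^\ell. \tag{22}$$
By induction, $\xi_k^i=0$ for $i>k$. Thus $T\ge\ell+1\ge\chi L/5$.

(b) Rescale $\alpha_k$ and $D_k$ so that the diagonal entries of $D_k^{-1}$ lie in $[1,1+\theta]$. For $0\le j\le\nu$, put $\gamma_j=\theta+\mu/r_j\le\frac12$ and
$$A_j=\sum_{k<T}\ln(1+\alpha_k^2r_j^2),\qquad B_j=\sum_{k<T}\frac{|\alpha_k|r_j}{1+\alpha_k^2r_j^2}.$$
Lemma 4.1 and (21) give
$$A_j+\tfrac32L\le4\gamma_jB_j. \tag{23}$$
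Since $t^2/(1+t^2)\le\ln(1+t^2)$, the Cauchy–Schwarz inequality yields $B_0^2\le TA_0\le4\gamma_0TB_0$. Hence
$$B_0\le4\gamma_0T,\qquad A_0\le2B_0. \tag{24}$$

On the chain, let $W(\xi)=1+\sum_i2^i|\xi^i|$. The residual of Problem 2 satisfies
$$\sum_i2^i|g^i(\xi)|\le\tfrac32(W(\xi)-1)+2\le2W(\xi).$$
It follows that $W(\xi_{k+1})\le(1+4|\alpha_k|)W(\xi_k)$. Now $\ln(1+4t)\le8t/(1+t^2)$ for $0\le t\le1$, and $\ln(1+4t)\le3\ln(1+t^2)$ for $t\ge1$. By (24),
$$\ln W(\xi_T)\le8B_0+3A_0\le56\gamma_0T.$$
On the other hand, (22) gives $W(\xi_T)\ge\frac12(2q)^\ell$. As $2q\ge1.98$ and $\ell\ge200$, we get $\ln W(\xi_T)\ge(\ell+1)/2\ge\chi L/10$. This proves (b).

(c) For $t\ge0$,
$$\frac t{1+t^2/4}-\frac t{1+t^2}=\frac34\cdot\frac t{1+t^2/4}\cdot\frac{t^2}{1+t^2}\le\ln(1+t^2).$$
Taking $t=|\alpha_k|r_j$ and summing over $k$ gives $2B_{j+1}-B_j\le A_j$ for $j<\nu$. By (23), $B_{j+1}\le\frac12\exp(4\gamma_j)B_j$. Moreover,
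$$4\sum_{j<\nu}\gamma_j\le4\theta\nu+4\mu/r_\nu\le6\theta\ln\chi+1.$$
With (24), we obtain $B_\nu\le11\,r_\nu\chi^{6\theta}\gamma_0T$. Since $\gamma_\nu r_\nu\le8(\mu+\theta m)$, inequality (23) for $j=\nu$ gives $\frac32L\le352\,\chi^{6\theta}RT$. This proves (c). ∎

For a given system and starting point, consider the least $T$ for which some iteration (2) of spread at most $\theta$ reaches $\operatorname{dist}(x_T,S)\le\varepsilon\operatorname{dist}(x_0,S)$. Let $T^*$ be the supremum of this number over all dimensions, all starting points, and all systems satisfying Assumptions 1 and 2 with the given $\mu,m,M$.

**Corollary 4.3** *Let $\mu,m,M,\varepsilon$ be as in Theorem 4.2, and let $\theta\in[0,1]$ with $\mu+\theta>0$. Then*
$$\frac L{560\,\Gamma R}\le T^*\le\frac{CL}R,\qquad \Gamma=\min\Big\{\frac m{\mu+\theta m},\ \chi^{6\theta}\Big\}\le6\ln\chi. \tag{25}$$
*In particular, if $m=\mu$, then*
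$$T^*=\Theta\big(\min\{\kappa^2,\kappa/\theta\}\ln(1/\varepsilon)\big).$$
*If instead $\theta\ge1$, or the spread is unrestricted, then $T^*=\Theta(\chi\ln(1/\varepsilon))$ for every $\mu\in[0,m]$. The upper bounds are attained by Algorithm 1 or by the fixed scalar step $\mu/M^2$.*

**Proof** We have $R\le2(\theta\mu+\theta^2m)/M+\mu^2/M^2$. If the first term is at least $R/2$, apply (18) together with $\ln(2\chi/\varepsilon)\le3L$. Otherwise use the fixed step, which multiplies the squared error by at most $1-\mu^2/M^2$. This proves the upper bound.

For $\theta\le\frac14$, the lower bound is Theorem 4.2(b) and (c). For $\theta>\frac14$, part (a) implies the inequality in (b), and $\Gamma=m/(\mu+\theta m)$. The bound on $\Gamma$ follows from $\Gamma\le\min\{1/\theta,\chi^{6\theta}\}$, by comparing $\theta$ with $1/(6\ln\chi)$.

If $m=\mu$, then $\Gamma\le1$ and $R=(\theta+1/\kappa)(1+\theta)/\kappa$. The case $\theta\ge1$ follows from part (a) and Algorithm 1 with $\theta=1$. ∎

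Finally, the gain over a scalar step requires the diagonal matrices to depend on the system. The proof is a volume argument of the kind used for bilinear games (compare [15]), combined with the pigeonhole principle.

**Proposition 4.4** *Let $0\le\mu\le M$ and $n>2^T$, and let $H_0,\dots,H_{T-1}$ be real diagonal matrices of order $n$, fixed in advance. There is a linear system with at most two variables per equation, satisfying Assumptions 1 and 2 with $m=M$, and there is $x_0\ne x^*$, such that $x_{k+1}=x_k-H_kg(x_k)$ gives*
$$\|x_T-x^*\|\ge(1-\mu^2/M^2)^{T/2}\|x_0-x^*\|.$$

**Proof** Scale so that $M=1$. For each coordinate, record the set of $k$ for which its entry in $H_k$ is at least $\mu$. Two coordinates have the same record. Let $g$ act as $J_1$ on these two and as the identity on the others. If $s,s'$ are their entries in $H_k$, the iteration matrix on their plane has determinant
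$$1-\mu(s+s')+ss'=1-\mu^2+(s-\mu)(s'-\mu)\ge1-\mu^2.$$
The product of the $T$ matrices therefore has norm at least $(1-\mu^2)^{T/2}$. ∎

## 5. Conclusions

For monotone Lipschitz systems with a global error bound, search directions of the form used in [12] suffice for the optimal iteration count $O((M/m)\ln(1/\varepsilon))$. This holds for any fixed safeguard ratio greater than one. No diagonal update or line search improves this order uniformly in the dimension, even on separable linear systems. For strongly monotone systems, in the range of Corollary 4.3, the dependence on the safeguards is determined up to absolute constants.

The results have some limits. Algorithm 1 needs a bound on $M$, and its matrices do not come from a secant equation. Its constants were chosen to keep the proofs short and are far too conservative for practical use; we report no numerical experiments. The factor $\Gamma$ in (25) remains for intermediate values of $\theta$ when $\mu$ is much smaller than $m$. We also do not know whether a diagonal iteration can reach order $\sqrt\kappa$ on all strongly convex gradient systems.
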